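\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Hdot}{\dot H}
\title{Backward Kolmogorov Transport:\\ A Short Proof of the Wasserstein Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We consider backward Kolmogorov transport, which samples the invariant law of a reversible diffusion by following an approximation of its probability flow. Xu and Ishikawa bounded its error in the 2-Wasserstein distance when the approximation is accurate only on a region. We give a simpler proof of their theorem. The distance between an exact and an approximate path, capped at the margin of the region, obeys a linear differential inequality on the whole time interval, and its final value controls the quadratic cost. No stopping time and no estimate of the probability of separation are needed. The resulting bound is stronger, since one term of the original bound disappears. The spectral estimate, for which the original proof quotes an inequality of Peyre, follows from the convexity of the Brenier potential.
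\end{abstract}

\section{Introduction}\label{sec:intro}

Consider two particles with a common starting point, one driven by the probability flow of a reversible diffusion and the other by an approximation that can be trusted only on part of the space. This situation arises in backward Kolmogorov transport (BKT), the sampler of \citet{xu2026}, whose velocity is minus the logarithmic gradient of a truncated eigenfunction expansion. Such an expansion may vanish or become negative. Their main error bound shows that the output is still close to the invariant law $\pi$ when the velocity error is small on a region that few exact paths leave.\footnote{This is the theorem entitled ``Error bound for BKT'', numbered 4.4 or 4.5 depending on the arXiv version.}

Under a global Lipschitz or one-sided Lipschitz condition, estimates of this kind follow from Gr\"onwall's inequality \citep{kwon2022,albergo2023,benton2024}. The only proof of the local bound known to us is the original one. It stops a pair of paths when the exact path comes within $\delta$ of the edge of the region, or when the two paths separate by more than $\delta$. The Gr\"onwall estimate is then used twice, for the mean square distance of the pairs that are never stopped and, through Markov's inequality, for the probability of separation. The passage to $M$ particles goes through two auxiliary empirical measures. The distance from the exact flow to $\pi$ is bounded by a theorem of \citet{peyre2018}, which rests on the Benamou-Brenier formula.

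This note simplifies the argument in three ways. First, we cap the distance between the paths instead of stopping them (Lemma~\ref{lem:cap}), a device that we take from the work of \citet[Definition~2.1]{boers2016} on mean-field limits. Second, we observe that the capped distance controls the quadratic cost whether or not the paths have separated. One moment estimate and one pairing of points then give the bound, and the term that the original proof spends on the unstopped pairs is absent (Theorem~\ref{thm:main}). Third, we obtain the spectral estimate by integrating the tangent inequality of a convex function (Lemma~\ref{lem:spectral}). That estimate is Peyre's. We claim no priority for its short derivation, which is a form of the familiar fact that Kantorovich potentials are subgradients of the transport cost \citep[Section~7.2]{santambrogio2015}.

The formulation of the problem is due to \citet{xu2026}, and we keep their elementary computations for the velocity on the region, for the mass outside the domain and for the pairing of samples. These are proved again below, so that no lemma of their paper is assumed. Their transport identity and central limit theorem are separate results and are not discussed here.

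\section{Setting and notation}\label{sec:setting}

Let $\pi\propto e^{-V}$, with $V\in C^2(\mathbb R^d)$, be a probability measure of finite second moment. Let $L=-\Delta+\nabla V\cdot\nabla$ be the self-adjoint operator associated with the form $\|f\|_{\Hdot^1}^2\coloneqq\int|\nabla f|^2d\pi$ on the Sobolev space $H^1(\pi)$ \citep{bakry2014}. Its eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$, with an orthonormal basis of eigenfunctions $\varphi_0=1,\varphi_1,\dots$ of $L^2(\pi)$. The diffusion generated by $-L$ and started from the source $\mu_0=\rho_0\pi$ has law $\mu_t=\rho_t\pi$, where
\begin{equation}\label{eq:rep}
  \rho_t=e^{-tL}\rho_0=1+\sum_{k\ge1}e^{-\lambda_kt}c_k\varphi_k,\qquad c_k\coloneqq\langle\rho_0,\varphi_k\rangle_\pi .
\end{equation}
The semigroup is Markov, so $\rho_t\le\|\rho_0\|_\infty$. The exact path $X_t=X_t(x)$ is the solution of
\begin{equation}\label{eq:exact}
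  \dot X_t=v_t(X_t),\qquad X_0=x,\qquad v_t\coloneqq-\nabla\log\rho_t ,
\end{equation}
and $X_t\sim\mu_t$ when $x\sim\mu_0$ \citep[Ch.~8]{ambrosio2008}.

\paragraph{Notation.} For functions $\|\cdot\|$ is the $L^2(\pi)$ norm, and for matrices it is the operator norm. The closed ball of centre $y$ and radius $\delta$ is $\bar B_\delta(y)$. The 2-Wasserstein distance is $W_2$, and $S_M(\pi)$ is the expected $W_2$ distance between $\pi$ and the empirical measure of $M$ independent samples of $\pi$. We fix a horizon $T>0$ and a compact convex set $B$, and put
\[
  R_B\coloneqq\sup_{x\in B}|x|,\qquad m_B\coloneqq\|\rho_0\|_\infty\int_{B^c}|x|^2\,d\pi .
\]

\section{Backward Kolmogorov transport}\label{sec:method}

Let $\hat\rho_t$ be a deterministic approximation of $\rho_t$, of class $C^2$ in space. In BKT it is a truncation of \eqref{eq:rep} with estimated eigenpairs, but this form plays no role in the bound. Given $\varepsilon_0,v_{\max}>0$, the particles are driven by a bounded, locally Lipschitz field $\hat v$ such that
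\begin{equation}\label{eq:field}
  \hat v_t=-\nabla\log\hat\rho_t\qquad\text{wherever }\hat\rho_t\ge\varepsilon_0\text{ and }|\nabla\log\hat\rho_t|\le v_{\max}.
\end{equation}
The approximate path $\hat X_t=\hat X_t(x)$ follows $\hat v_t$ and is reflected at $\partial B$. It starts at $x$ if $x\in B$, and at a prescribed point of $B$ otherwise. From independent points $x_1,\dots,x_M\sim\mu_0$ the method returns
\[
  \hat\mu_T\coloneqq\frac1M\sum_{j=1}^M\delta_{\hat X_T(x_j)} .
\]

\section{Error analysis}\label{sec:theory}

Write $e_t\coloneqq\hat\rho_t-\rho_t$ and $\eta_t\coloneqq e_t/\rho_t$. The following quantities are those of \citet{xu2026}.

\begin{definition}[Validity region]\label{def:good}
Fix $\delta>0$. Closed sets $G_t\subset B$ lying at distance at least $2\delta$ from $B^c$, and levels $\theta_t\ge2\varepsilon_0$, form a validity region if, for every $t\in[0,T]$,
\[
  \rho_t\ge\theta_t,\qquad|e_t|\le\tfrac12\rho_t,\qquad|\nabla\log\hat\rho_t|\le v_{\max}\qquad\text{on }G_t .
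\]
The expansion rate and its integral are
\[
  \ell_t\coloneqq\Big(\sup_{G_t}\lambda_{\max}(-\nabla^2\log\rho_t)\Big)_++\sup_{G_t}\big(2\|\nabla^2\eta_t\|+4|\nabla\eta_t|^2\big),\qquad
  \hat\Lambda_{s,t}\coloneqq\int_s^t\ell_r\,dr .
\]
With $A\coloneqq\{x\mid\bar B_\delta(X_t(x))\subset G_t\text{ for all }t\le T\}$, the exit mass and the velocity errors are
\[
  p_{\rm exit}\coloneqq\mu_0(A^c),\qquad
  J_p\coloneqq\int_0^Te^{\hat\Lambda_{s,T}}\big\|(\hat v_s-v_s)\mathbf 1_{G_s}\big\|_{L^p(\mu_s)}\,ds,\quad p\in\{1,2\}.
\]
\end{definition}

We denote by $V_G$ an upper bound for $|v_t|$ on $G_t$, $t\le T$.

\begin{theorem}[Error bound for BKT]\label{thm:main}
Under the assumptions of Appendix~\ref{app:assump}, let $(G_t,\theta_t)$ be a validity region and let $q_*\coloneqq\min\{1,\,p_{\rm exit}+\min(J_1/\delta,J_2^2/\delta^2)\}$. Then
\begin{equation}\label{eq:main}
  \mathbb E\,W_2(\hat\mu_T,\pi)\le\underbrace{W_2(\mu_T,\pi)}_{\text{(i) finite time}}+\underbrace{S_M(\pi)}_{\text{(ii) sampling}}+\underbrace{\big[4R_B^2q_*+2m_B\big]^{1/2}}_{\text{(iii) approximation}} .
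\end{equation}
Moreover,
\begin{equation}\label{eq:spectral}
  W_2(\mu_T,\pi)\le2\Big(\sum_{k\ge1}\frac{e^{-2\lambda_kT}c_k^2}{\lambda_k}\Big)^{1/2},
\end{equation}
and for $p\in\{1,2\}$,
\begin{equation}\label{eq:J}
  J_p\le2\mathcal J_p,\qquad\mathcal J_p\coloneqq\int_0^Te^{\hat\Lambda_{s,T}}\,\theta_s^{-(p-1)/2}\big(\|e_s\|_{\Hdot^1}+V_G\|e_s\|\big)\,ds .
\end{equation}
\end{theorem}

The theorem of \citet{xu2026} is this statement with the larger quantity
\[
  C_T=\big[J_2^2+4R_B^2q_*+2m_B\big]^{1/2}\le\big[4\mathcal J_2^2+4R_B^2q_*+2m_B\big]^{1/2}
\]
as term (iii). It therefore follows with all its constants. If $\hat\rho$ is built from data independent of the $x_j$, one applies the theorem after conditioning on these data.

Removing $J_2^2$ has a further consequence. Since $q_*\le p_{\rm exit}+2\mathcal J_1/\delta$, the $L^1$ velocity error suffices in \eqref{eq:main}. This avoids the factor $\theta_s^{-1/2}$ of $\mathcal J_2$, which is large when the region contains points where $\rho_s$ is small.

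The proof (Appendix~\ref{app:proof}) follows the single quantity
\begin{equation}\label{eq:u}
  u_t\coloneqq\min\big\{1,\ |\hat X_t-X_t|/\delta\big\}\quad\text{on }A,\qquad u_t\coloneqq1\quad\text{on }A^c .
\end{equation}
While $u_t<1$ both paths lie in the validity region, where the usual stability estimate applies. When $u_t=1$ the approximate path may have left the region, but then $u$ is at its maximum and cannot increase.

\section{Concluding remarks}\label{sec:conclusion}

With the capped distance, the local error bound is proved by the same steps as a global one, namely a differential inequality, its integration and a coupling. The argument for \eqref{eq:main} needs only a one-sided Lipschitz bound near the exact paths, the confinement of the approximate paths and a tail bound for $\mu_T$. It therefore applies to other confined flow-based samplers. Like the original theorem, it does not cover a field that depends on the transported sample.

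\begin{thebibliography}{99}

\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo2023}
M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Ambrosio et~al.(2008)]{ambrosio2008}
L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem[Bakry et~al.(2014)]{bakry2014}
D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Benton et~al.(2024)]{benton2024}
J.~Benton, G.~Deligiannidis and A.~Doucet. Error bounds for flow matching methods. \emph{Transactions on Machine Learning Research}, 2024.

\bibitem[Boers and Pickl(2016)]{boers2016}
N.~Boers and P.~Pickl. On mean field limits for dynamical systems. \emph{Journal of Statistical Physics}, 164(1):1--16, 2016. arXiv:1307.2999.

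\bibitem[Brenier(1991)]{brenier1991}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics}, 44(4):375--417, 1991.

\bibitem[Kwon et~al.(2022)]{kwon2022}
D.~Kwon, Y.~Fan and K.~Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. In \emph{Advances in Neural Information Processing Systems}, volume~35, pages 20205--20217, 2022.

\bibitem[Lions and Sznitman(1984)]{lions1984}
P.-L. Lions and A.-S. Sznitman. Stochastic differential equations with reflecting boundary conditions. \emph{Communications on Pure and Applied Mathematics}, 37(4):511--537, 1984.

\bibitem[Peyre(2018)]{peyre2018}
R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 24(4):1489--1501, 2018.

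\bibitem[Santambrogio(2015)]{santambrogio2015}
F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem[Villani(2003)]{villani2003}
C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem[Xu and Ishikawa(2026)]{xu2026}
Y.~Xu and I.~Ishikawa. Backward Kolmogorov transport: sampling invariant laws of reversible diffusions from trajectory data. arXiv:2609.32664, 2026.

\end{thebibliography}

\appendix

\section{Assumptions and preliminary results}\label{app:assump}

We use the following parts of the hypotheses (A0) to (A4) of \citet{xu2026}, with their labels.
\begin{itemize}
\item[(A0)] \emph{Regularity.} For $t>0$ the function $\rho_t$ is positive and $C^2$, and the flow \eqref{eq:exact} has absolutely continuous paths and carries $\mu_0$ to $\mu_t$.
\item[(A1)] \emph{Spectrum.} The spectrum of $L$ is discrete and $\lambda_1>0$.
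\item[(A2)] \emph{Source.} The function $\rho_0$ is bounded.
\item[(A4)] \emph{Exact flow.} The bound $|v_t|\le V_G$ holds on $G_t$.
\end{itemize}
Their assumption (A3) on the growth of the eigenfunctions is not needed.

\paragraph{The confined particle system.} Reflection in the convex set $B$ \citep{lions1984} means that $\hat X$ is an absolutely continuous path in $B$ and that $\hat v_t(\hat X_t)-\frac d{dt}\hat X_t$ lies in the outward normal cone of $B$ at $\hat X_t$ for almost every $t$. At interior points this cone is $\{0\}$. As usual for differential equations, the local Lipschitz bounds on $\hat v$ are understood to be uniform in $t\le T$.

\paragraph{Preliminary results.} We use Brenier's theorem (\citealp{brenier1991}; \citealp[Theorem~2.12]{villani2003}). If two probability measures $\pi$ and $\mu$ have finite second moments and $\pi$ has a density, there is a convex function $\psi$ whose gradient maps $\pi$ to $\mu$ and satisfies $\int|\nabla\psi(x)-x|^2d\pi=W_2(\mu,\pi)^2$. Our $\pi$ has a positive density, so $\psi$ is finite on all of $\mathbb R^d$ and hence locally Lipschitz.

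\begin{lemma}\label{lem:spectral}
Inequality \eqref{eq:spectral} holds.
\end{lemma}
\begin{proof}
By (A2), $\mu_T$ has a finite second moment. Let $W\coloneqq W_2(\mu_T,\pi)<\infty$, take $\psi$ as above for $\mu=\mu_T$, and put $f(x)\coloneqq\psi(x)-|x|^2/2$, so that $\|f\|_{\Hdot^1}=W$. At $y=\nabla\psi(x)$ the tangent inequality $\psi(y)\ge\psi(x)+y\cdot(y-x)$ reads
\[
  f(y)-f(x)\ge\tfrac12|y-x|^2 .
\]
The truncations $f_n\coloneqq\max\{-n,\min\{f,n\}\}$ thus satisfy $f_n(y)-f_n(x)\ge0$. They lie in $H^1(\pi)$, and $\sum_k\lambda_k\langle f_n,\varphi_k\rangle_\pi^2=\|f_n\|_{\Hdot^1}^2\le W^2$. Integrate over $x\sim\pi$, for which $y\sim\mu_T$. Fatou's lemma, \eqref{eq:rep} and the Cauchy-Schwarz inequality give
\[
  \tfrac12W^2\le\liminf_{n\to\infty}\int f_n\,d(\mu_T-\pi)
  =\liminf_{n\to\infty}\sum_{k\ge1}e^{-\lambda_kT}c_k\langle f_n,\varphi_k\rangle_\pi
  \le W\Big(\sum_{k\ge1}\frac{e^{-2\lambda_kT}c_k^2}{\lambda_k}\Big)^{1/2}.\qedhere
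\]
\end{proof}

\section{Proof of the error bound}\label{app:proof}

On $G_t$ we have $\hat\rho_t=\rho_t(1+\eta_t)\ge\rho_t/2\ge\varepsilon_0$, so $\hat v_t=-\nabla\log\hat\rho_t$ by \eqref{eq:field}. Differentiation gives, on $G_t$,
\begin{equation}\label{eq:onG}
  \hat v_t-v_t=-\frac{\nabla e_t+e_tv_t}{\hat\rho_t},\qquad
  -\nabla^2\log\hat\rho_t=-\nabla^2\log\rho_t-\frac{\nabla^2\eta_t}{1+\eta_t}+\frac{\nabla\eta_t\otimes\nabla\eta_t}{(1+\eta_t)^2}\preceq\ell_tI .
\end{equation}

\begin{lemma}[Capped distance]\label{lem:cap}
For $x\in A$ the function \eqref{eq:u} satisfies
\[
  u_T\le\frac1\delta\int_0^Te^{\hat\Lambda_{s,T}}\,|\hat v_s-v_s|(X_s)\,ds .
\]
\end{lemma}
\begin{proof}
The function $u$ is absolutely continuous, and $u_0=0$ because $x\in G_0\subset B$. We claim that for almost every $t\in(0,T)$,
\begin{equation}\label{eq:diff}
  \dot u_t\le\ell_tu_t+\delta^{-1}|\hat v_t-v_t|(X_t).
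\end{equation}
If $u_t\in\{0,1\}$, then $u$ has an extremum at $t$, so $\dot u_t=0$, while the right side is nonnegative. If $0<u_t<1$, the segment from $X_t$ to $\hat X_t$ lies in the interior of $\bar B_\delta(X_t)\subset G_t\subset B$. There is then no reflection, and with $n$ the unit vector along $\hat X_t-X_t$,
\[
  \delta\dot u_t=n\cdot\big(\hat v_t(\hat X_t)-\hat v_t(X_t)\big)+n\cdot(\hat v_t-v_t)(X_t).
\]
The Hessian bound in \eqref{eq:onG}, integrated along the segment, shows that the first term is at most $\ell_t\delta u_t$. This proves \eqref{eq:diff}, and Gr\"onwall's inequality gives the lemma.\footnote{If $\ell$ is not integrable, use the rate $\min\{\ell_t,K\}$ in \eqref{eq:diff}, where $K$ is a Lipschitz constant of $\hat v$ on $B$.}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x\sim\mu_0$. Then $X_s\sim\mu_s$, and $X_s\in G_s$ on $A$, so Lemma~\ref{lem:cap} and Minkowski's integral inequality give $\mathbb E[u_T^p\mathbf 1_A]\le(J_p/\delta)^p$ for $p\in\{1,2\}$. Since $u_T^2\le u_T^p\le1$, it follows that $\mathbb E\,u_T^2\le q_*$. Next,
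\begin{equation}\label{eq:cost}
  |\hat X_T-X_T|^2\le4R_B^2\,u_T^2+2|X_T|^2\,\mathbf 1_{B^c}(X_T).
\end{equation}
Indeed, if $u_T<1$, the left side equals $\delta^2u_T^2$, and $\delta\le R_B$ because $B$ contains $\bar B_\delta(X_T)$. If $u_T=1$, we use $|\hat X_T-X_T|^2\le2R_B^2+2|X_T|^2$. Taking expectations in \eqref{eq:cost}, with $\rho_T\le\|\rho_0\|_\infty$, yields
\begin{equation}\label{eq:one}
  \mathbb E|\hat X_T-X_T|^2\le4R_B^2q_*+2m_B .
\end{equation}

Now choose $Z_1,\dots,Z_M$ so that the pairs $(X_T(x_j),Z_j)$ are independent optimal couplings of $\mu_T$ and $\pi$. The empirical measure of the $Z_j$ is at expected distance $S_M(\pi)$ from $\pi$. Matching $\hat X_T(x_j)$ with $Z_j$ and applying Jensen's inequality, we obtain
\[
  \mathbb E\,W_2(\hat\mu_T,\pi)\le S_M(\pi)+\Big(\frac1M\sum_{j=1}^M\mathbb E|\hat X_T(x_j)-Z_j|^2\Big)^{1/2}.
\]
By the triangle inequality in $L^2$ through $X_T(x_j)$ and by \eqref{eq:one}, the last term is at most $[4R_B^2q_*+2m_B]^{1/2}+W_2(\mu_T,\pi)$. This is \eqref{eq:main}.

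Inequality \eqref{eq:spectral} is Lemma~\ref{lem:spectral}. For \eqref{eq:J}, put $h_s\coloneqq|\nabla e_s|+V_G|e_s|$. By \eqref{eq:onG}, $|\hat v_s-v_s|\le2h_s/\rho_s$ on $G_s$, where $\rho_s\ge\theta_s$. Hence
\[
  \int_{G_s}|\hat v_s-v_s|^p\rho_s\,d\pi\le2^p\theta_s^{1-p}\int h_s^p\,d\pi\le2^p\theta_s^{1-p}\big(\|e_s\|_{\Hdot^1}+V_G\|e_s\|\big)^p .
\]
Take $p$-th roots, note that $(p-1)/p=(p-1)/2$ for $p\in\{1,2\}$, and integrate against $e^{\hat\Lambda_{s,T}}ds$.
\end{proof}

\end{document}
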